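# A short proof of the local convergence of Newton's method under a weak majorant condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Argyros–Hilout local convergence theorem for Newton's method in Banach spaces, under a majorant condition and a center majorant condition. It rests on the tangent inequality for a convex function, the mean value inequality and the Banach lemma. Two clauses of the original statement need qualification. The comparison with Ferreira's scalar sequence holds as long as that sequence is defined. In the boundary case where optimality of the radius is asserted, the radius is best possible for a given pair of majorants if and only if they coincide up to that radius.

**MSC:** 65J15, 49M15

**Keywords:** Newton's method; Banach space; Majorant condition; Local convergence; Radius of convergence

## 1. Introduction

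Let $\mathcal X,\mathcal Y$ be Banach spaces, $\mathcal D\subset\mathcal X$ an open convex set and $F:\mathcal D\to\mathcal Y$ a Fréchet-differentiable operator. We study the approximation of a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

by Newton's method (NM)

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

A local analysis asks how far $x_0$ may be from $x^*$, and how fast the errors decrease.

For Lipschitz derivatives, the radius of convergence goes back to Rheinboldt [10] and to Traub and Woźniakowski [11]. Wang [12] treated generalized Lipschitz conditions. Ferreira worked with a majorant function $f$, first with $f'$ convex [4] and then without that assumption [5]. Argyros and Hilout [2, Theorem 2.1] added a center majorant $f_0$, which can enlarge the radius and tighten the error bounds.

The proof in [2] consists of ten lemmas, four of which are referred to [4,5]. It follows the plan of [5], which is also used in [6]. One limit argument treats a scalar sequence $\{s_n\}$, and a second treats $\{\|x_n-x^*\|\}$. The two sequences are compared only afterwards, under an additional growth hypothesis $(\mathcal H_3)$.

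We observe that the scalar iteration function is always increasing, by the tangent inequality for $f$. Hence $\|x_n-x^*\|\le s_n$ holds without $(\mathcal H_3)$, and this one induction replaces the invariance argument, the second limit argument and the later comparison. The same tangent inequality compares $\{s_n\}$ with Ferreira's sequence, a claim that is stated in [2] but not proved in its lemmas. One application of the mean value inequality, with two choices of a linear operator, gives both the Newton estimate and uniqueness. Two short lemmas suffice.

Several ingredients are known. The one-step estimate (2.9) below is that of [2, Lemma 2.7] and, for $f_0=f$, of [5, Lemma 8]. Majorization by the iterates of an increasing function is classical [8]; see also the theory of gauge functions in [9,1]. The two-cycle used for optimality adapts the one in [4, Lemma 2.15] (see also [7, Lemma 10]).

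Section 2 contains the theorem and its proof. It then shows that the optimality claim of [2] fails when $f_0$ and $f$ differ below the radius. Section 3 gives special cases and an example.

## 2. Local convergence analysis of NM

We write $U(z,r)$ for the open ball with center $z$ and radius $r$.

**Theorem 2.1.** *Let $F$ be as above, and let $x^*\in\mathcal D$ satisfy $F(x^*)=0$ and $F'(x^*)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$. Let $R>0$ and $\kappa:=\sup\{t\in[0,R):U(x^*,t)\subset\mathcal D\}$. Assume that $f_0,f:[0,R)\to\mathbb R$ are continuously differentiable and that, for $x\in U(x^*,\kappa)$, $\theta\in[0,1]$ and $x_\theta=x^*+\theta(x-x^*)$,*

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le f_0'(\|x-x^*\|)-f_0'(0), \tag{2.1}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x_\theta))\|\le f'(\|x-x^*\|)-f'(\theta\|x-x^*\|). \tag{2.2}$$

*Assume also:*

$(\mathcal H_1)$ *$f_0(0)=f(0)=0$ and $f_0'(0)=f'(0)=-1$;*

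$(\mathcal H_2)$ *$f_0'$ and $f'$ are strictly increasing, $f_0\le f$ and $f_0'\le f'$.*

*Put*

$$\nu_0:=\sup\{t\in[0,R):f_0'(t)<0\},\qquad \nu:=\sup\{t\in[0,R):f'(t)<0\},$$

$$h(t):=tf'(t)-f(t)\quad(0\le t<R),\qquad g(t):=\frac{h(t)}{|f_0'(t)|}\quad(0\le t<\nu_0), \tag{2.3}$$

$$\rho_0:=\sup\{\delta\in[0,\nu):g(t)<t\text{ for all }t\in(0,\delta)\},\qquad r_0:=\min\{\kappa,\rho_0\},$$

$$\sigma_0:=\sup\{t\in[0,\kappa):f_0(t)<0\}.$$

*For $x_0\in U(x^*,r_0)\setminus\{x^*\}$, define $s_0=\|x_0-x^*\|$ and $s_{n+1}=g(s_n)$. Then:*

**(a)** *The sequence $\{s_n\}$ is well defined, lies in $(0,r_0)$ and decreases strictly to zero, and $s_{n+1}/s_n\to0$.*

**(b)** *NM is well defined, stays in $U(x^*,r_0)$ and converges to $x^*$, the only solution of (1.1) in $U(x^*,\sigma_0)$. Moreover,*

$$\|x_n-x^*\|\le s_n,\qquad \lim_{n\to\infty}\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|}=0, \tag{2.4}$$

*where the quotient is taken to be zero if $x_n=x^*$.*

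**(c)** *If $\rho_0<\kappa$ and $g(\rho_0)=\rho_0$, then $r_0=\rho_0$ is a convergence radius. It is best possible if, in addition, $f_0=f$ on $[0,\rho_0]$.*

**(d)** *Let $t_0=s_0$ and $t_{n+1}=|t_n-f(t_n)/f'(t_n)|$. Then $s_n\le t_n$ whenever $t_n$ is defined. The inequality is strict for $n\ge1$ if $f_0'<f'$ on $(0,R)$.*

**(e)** *Suppose in addition that, for some $p\in[0,1]$,*

$(\mathcal H_3)$ *$g(t)/t^{p+1}$ is strictly increasing on $(0,\nu_0)$.*

*Then $\{s_{n+1}/s_n^{p+1}\}$ is strictly decreasing and, for $n\ge0$,*

$$\|x_{n+1}-x^*\|\le\frac{s_{n+1}}{s_n^{p+1}}\|x_n-x^*\|^{p+1}, \tag{2.5}$$

$$\|x_n-x^*\|\le\begin{cases}s_0(s_1/s_0)^n&\text{if }p=0,\\[2pt] s_0(s_1/s_0)^{((p+1)^n-1)/p}&\text{if }p>0.\end{cases} \tag{2.6}$$

In (c), a number $r\le\kappa$ is a *convergence radius* if NM converges to $x^*$ from every point of $U(x^*,r)$, for every operator satisfying the hypotheses with the given $f_0,f,\kappa$. It is *best possible* if no larger number has this property.

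In [2] the function $g$ appears as $(f(t)/f'(t)-t)f_1(t)$ with $f_1=f'/f_0'$. We have cancelled $f'$, so the constants, the sequences and $(\mathcal H_3)$ are those of [2]. Remark 2.5 lists the differences between the two statements.

We use two textbook facts.

- *Mean value inequality* [3, (8.5.1)]. If $\varphi:[a,b]\to\mathcal X$ is differentiable and $\|\varphi'\|\le m$ with $m$ continuous, then $\|\varphi(b)-\varphi(a)\|\le\int_a^b m$.
- *Banach lemma.* If $\|B-I\|\le c<1$, then $B$ is invertible and $\|B^{-1}\|\le1/(1-c)$.

Replacing $F$ by $x\mapsto F'(x^*)^{-1}F(x^*+x)$ preserves the hypotheses and only translates the Newton iterates. In the proofs we therefore take $x^*=0$ and $F'(0)=I$. Since $\mathcal D$ is open, $\kappa>0$. By $(\mathcal H_1)$ and $(\mathcal H_2)$, $\sigma_0>0$ and $0<\nu\le\nu_0$.

**Lemma 2.2.** *For $0\le s<t<R$,*

$$h(t)>h(s)+s\,(f'(t)-f'(s)). \tag{2.7}$$

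*The function $g$ is continuous and strictly increasing, $g(0)=0$, and $g(t)/t\to0$ as $t\downarrow0$. In particular, $\rho_0>0$ and $0<g(t)<t$ on $(0,\rho_0)$.*

**Proof.** Inequality (2.7) is a rearrangement of the tangent inequality $f(s)>f(t)+f'(t)(s-t)$ for the strictly convex function $f$. It shows that $h$ increases strictly from $h(0)=0$. So does $g$, because $|f_0'|$ is positive and decreasing on $[0,\nu_0)$. Finally, as $t\downarrow 0$, we have $h(t)/t=f'(t)-f(t)/t\to0$ and $|f_0'(t)|\to1$. $\square$

**Lemma 2.3.** *Let $t=\|x\|<\kappa$. Then*

$$\|F(x)-x\|\le f_0(t)+t,\qquad\|F(x)-F'(x)x\|\le h(t). \tag{2.8}$$

*If also $t<\nu_0$, then $N(x):=x-F'(x)^{-1}F(x)$ is defined and*

$$\|N(x)\|\le g(t). \tag{2.9}$$

**Proof.** Write $x=tv$ with $\|v\|=1$. For a bounded operator $A$, let $\varphi(u)=F(uv)-uAv$ on $[0,t]$. Then $\varphi(t)-\varphi(0)=F(x)-Ax$ and $\|\varphi'(u)\|\le\|F'(uv)-A\|$.

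For $A=I$, this norm is at most $f_0'(u)+1$, by (2.1). For $A=F'(x)$, it is at most $f'(t)-f'(u)$, by (2.2). The integrals of these bounds over $[0,t]$ are the right-hand sides of (2.8).

If $t<\nu_0$, then $\|F'(x)-I\|\le1-|f_0'(t)|<1$, so $\|F'(x)^{-1}\|\le1/|f_0'(t)|$. Since $N(x)=F'(x)^{-1}(F'(x)x-F(x))$, we obtain (2.9). $\square$

**Proof of Theorem 2.1.** (a) By Lemma 2.2, $0<s_{n+1}<s_n<r_0$ for all $n$. The limit is a fixed point of $g$ in $[0,\rho_0)$, so it is zero. Hence $s_{n+1}/s_n=g(s_n)/s_n\to0$.

(b) Put $d_n=\|x_n\|$, so that $d_0=s_0$. If $d_n\le s_n$, then Lemma 2.3 defines $x_{n+1}$, and monotonicity gives

$$d_{n+1}\le g(d_n)\le g(s_n)=s_{n+1}. \tag{2.10}$$

By induction, NM is well defined, stays in $U(0,r_0)$ and converges to $0$. The limit in (2.4) follows from $d_{n+1}\le g(d_n)$ and $g(t)/t\to0$.

If $0<t=\|x\|<\sigma_0$, then $f_0(t)<0$, since $f_0$ is convex and $f_0(0)=0$. So (2.8) gives $\|F(x)\|\ge-f_0(t)>0$, which proves uniqueness.

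(c) The first claim follows from (b). If $f_0=f$ on $[0,\rho_0]$, consider

$$\Phi(x)=\int_0^x f'(\min\{|u|,\rho_0\})\,du,\qquad x\in(-\kappa,\kappa).$$

We have $\Phi(0)=0$ and $\Phi'(0)=-1$. The function $\Phi$ satisfies (2.1) and (2.2), because freezing an increasing function beyond $\rho_0$ cannot enlarge its increments. It is odd and equals $f$ on $[0,\rho_0]$. Its Newton step therefore sends $\pm\rho_0$ to $\pm h(\rho_0)/f'(\rho_0)=\mp g(\rho_0)=\mp\rho_0$. Thus NM cycles from $x_0=\rho_0$, and no larger radius is possible.

(d) Suppose that $s_n\le t_n$ and that $t_{n+1}=h(t_n)/|f'(t_n)|$ is defined. Put $\Delta=f'(t_n)-f'(s_n)\ge0$. Since $s_n<\nu$, we have $|f'(s_n)|\le|f_0'(s_n)|$. Using $s_{n+1}<s_n$ and then (2.7), we get

$$s_{n+1}|f'(t_n)|\le s_{n+1}\big(|f'(s_n)|+\Delta\big)\le h(s_n)+s_n\Delta\le h(t_n).$$

Hence $s_{n+1}\le t_{n+1}$. The middle inequality is strict if $f_0'(s_n)<f'(s_n)$.

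(e) By (a) and $(\mathcal H_3)$, the numbers $K_n:=s_{n+1}/s_n^{p+1}=g(s_n)/s_n^{p+1}$ decrease strictly. Since $d_n\le s_n$, we also have $d_{n+1}\le g(d_n)\le K_nd_n^{p+1}$, which is (2.5). As $K_n\le K_0$, it follows that $d_{n+1}/s_0\le(s_1/s_0)(d_n/s_0)^{p+1}$. By induction,

$$d_n/s_0\le(s_1/s_0)^{1+(p+1)+\dots+(p+1)^{n-1}},$$

which is (2.6) in both cases. $\square$

The proof is complete. The next result shows that the extra condition in (c) is necessary.

**Proposition 2.4.** *Assume $(\mathcal H_1)$, $(\mathcal H_2)$, $\rho_0<\kappa$ and $g(\rho_0)=\rho_0$. If $f_0$ and $f$ do not coincide on $[0,\rho_0]$, then $\rho_0+\varepsilon$ is a convergence radius for some $\varepsilon>0$ depending only on $f_0,f,\kappa$.*

**Proof.** Choose $a\in(0,\rho_0)$ with $\gamma:=f'(a)-f_0'(a)>0$. Then choose $b\in(0,a)$ with $2+f_0'(b)+f'(b)\le\gamma/2$.

Let $F$ be any normalized operator satisfying the hypotheses, and let $x=tv$ with $\|v\|=1$ and $a\le t<\min\{\kappa,\nu_0\}$. For $0\le u\le b$, conditions (2.1) and (2.2) give

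$$\begin{aligned}\|F'(tv)-F'(uv)\|&\le\|F'(tv)-F'(av)\|+\|F'(av)-I\|+\|I-F'(uv)\|\\&\le f'(t)-\gamma+2+f_0'(u)\\&\le f'(t)-f'(u)-\gamma/2.\end{aligned}$$

In the proof of Lemma 2.3, use this bound on $[0,b]$ and the original one on $[b,t]$. We get $\|F(x)-F'(x)x\|\le h(t)-b\gamma/2$. Since $|f_0'(t)|\le1$, it follows that $\|N(x)\|\le g(t)-b\gamma/2$.

By continuity, there is $\varepsilon>0$ with $\rho_0+\varepsilon<\min\{\kappa,\nu_0\}$ and $g(\rho_0+\varepsilon)<\rho_0+b\gamma/2$. One Newton step then takes every $x$ with $\rho_0\le\|x\|<\rho_0+\varepsilon$ into $U(0,\rho_0)$, where Theorem 2.1(b) applies. $\square$

**Remark 2.5.** (i) Part (c) of [2, Theorem 2.1] calls $\rho_0$ "the possible convergence radius". That assertion is proved above, as is the fact that the radius cannot be enlarged for all pairs $(f_0,f)$. However, [2, Lemma 2.10] asserts optimality for the given pair. By Proposition 2.4, this is false unless $f_0=f$ on $[0,\rho_0]$.

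(ii) The sequence $\{t_n\}$ need not exist for all $n$ (see Example 3.2), which explains the proviso in (d). In [2] the condition $f_0'<f'$ is imposed on $[0,R)$, but $t=0$ must be excluded because of $(\mathcal H_1)$.

(iii) The limit [2, (2.7)] is printed with numerator $\|x_{n+1}-x_n\|$. By (2.4), that quotient tends to $1$ unless NM terminates. We have stated the intended limit, which is [2, (2.33)]. The exponent in (2.6) is written as in [2, Proposition 3.1].

(iv) Only the proof of (d) needs $\rho_0\le\nu$. Parts (a)–(c) and (e), and Proposition 2.4, remain valid with the same proofs if $\nu$ is replaced by $\nu_0$ in the definition of $\rho_0$.

## 3. Special cases and an example

### 3.1. Hölder-type condition

**Proposition 3.1.** *Let $F,x^*,\kappa$ be as in Theorem 2.1. Let $0<L_0\le L$ and $0<p\le1$. Assume (2.1) and (2.2) with right-hand sides $L_0\|x-x^*\|^p$ and $L(1-\theta^p)\|x-x^*\|^p$, respectively. Put*

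$$\varrho_0=\left(\frac{p+1}{Lp+L_0(p+1)}\right)^{1/p}.$$

*Then NM converges to $x^*$ whenever $0<\|x_0-x^*\|<\min\{\kappa,\varrho_0\}$, and (2.4)–(2.6) hold with*

$$s_0=\|x_0-x^*\|,\qquad s_{n+1}=\frac{Lp\,s_n^{p+1}}{(p+1)(1-L_0s_n^p)}.$$

*If $\varrho_0<\kappa$, then $\varrho_0$ is best possible if and only if $L_0=L$.*

**Proof.** Take $f_0(t)=L_0t^{p+1}/(p+1)-t$ and $f(t)=Lt^{p+1}/(p+1)-t$. Then

$$\frac{g(t)}{t^{p+1}}=\frac{Lp}{(p+1)(1-L_0t^p)}$$

is strictly increasing on $(0,\nu_0)$. On this interval, $g(t)<t$ exactly when $t<\varrho_0$, with equality at $t=\varrho_0$. Apply Theorem 2.1 and Proposition 2.4 in the form given in Remark 2.5(iv). $\square$

**Example 3.2** (cf. [2, Example 3.3]). Let $F(x)=e^x-1$ on $(-1,1)$, with $x^*=0$ and $R=\kappa=1$. Proposition 3.1 applies with $p=1$, $L_0=e-1$ and $L=e$. Here

$$\rho_0=\frac2{3e-2}\approx0.325<\nu=\frac1e,\qquad g(\rho_0)=\rho_0.$$

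Since $L_0<L$, this radius is not best possible, even for the whole class of operators with these constants.

For $x_0=(\sqrt3-1)/e\approx0.269$, which lies inside the ball, we find $t_1=1/e$. Thus $f'(t_1)=0$ and $t_2$ is undefined, although $\{s_n\}$ and $\{x_n\}$ converge to zero.

### 3.2. Generalized Lipschitz condition

Let $L_0\le L$ be positive integrable functions on $[0,R)$, and take

$$f_0(t)=\int_0^tL_0(u)(t-u)\,du-t,\qquad f(t)=\int_0^tL(u)(t-u)\,du-t.$$

Then $(\mathcal H_1)$ and $(\mathcal H_2)$ hold, and (2.1) and (2.2) become conditions of Wang's type [12]. For every $F$ satisfying them, Theorem 2.1 applies with

$$g(t)=\frac{\int_0^tL(u)\,u\,du}{1-\int_0^tL_0(u)\,du}.$$

In particular, $\|x_n-x^*\|\le s_n$ holds without any monotonicity assumption on $L$ or $L_0$. If $\rho_0<\kappa$ and $g(\rho_0)=\rho_0$, the radius is best possible if and only if $L_0=L$ almost everywhere on $[0,\rho_0]$.
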